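# A rigidity theorem for memoryless pricing in the multiple objective simplex method

Claude

*Autonomous unpublished manuscript*

For linear programs with $k$ criteria and at least $k+2$ non-basic variables, we study schemes which select candidates for the basis from the current reduced costs and offer a candidate from every strictly improving direction. Any formula for recomputing the criterion weights at each pivot gives such a scheme. We prove that a scheme either can oscillate between two inefficient extreme points of a bounded nondegenerate problem, or has a fixed weighted sum of the criteria which it never decreases at generic reduced costs. In the second case, symmetry in the criteria forces equal weights, and independence of their units puts all the weight on one criterion. These correspond to the two strategies of Evans and Steuer.

## 1. Introduction

Consider $k\geqq 2$ criteria $Cx$, to be maximized over¹ $S=\{x\in\mathbf R^n: Ax=b,\ x\geqq 0\}$, where $A$ is $m\times n$ of rank $m$. A point $x^0\in S$ is *efficient* if $Cx\ge Cx^0$ holds for no $x\in S$. Put $d=n-m$. At a nondegenerate basic feasible solution with basis $B$, the criteria take the form

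$$Cx=z+Gx_N,\qquad z=C_BB^{-1}b,\qquad G=C_N-C_BB^{-1}N .$$

We call $X=(z,G)$ the *state* and write $g_1,\dots,g_d$ for the columns of $G$. The reduced cost matrix $R$ of Evans and Steuer [8] is $-G$. By their Lemma 2.1, the point is efficient if and only if $G\alpha\ge 0$, $\alpha\geqq 0$ is inconsistent. We call the state efficient or inefficient accordingly. Their sub-problem (P) decides this and, at an inefficient state, produces such a ray $\alpha$.

¹ For vectors, $x\geqq 0$ and $x>0$ are meant componentwise, and $x\ge 0$ means $x\geqq 0$, $x\ne0$. We write $e=(1,\dots,1)^{\mathrm T}$ and $\Delta=\{p\in\mathbf R^k:p\geqq 0,\ e^{\mathrm T}p=1\}$.

Phase 2 of the algorithm in [8] pivots until an efficient point is reached. It uses the sub-problem to decide when to stop, but chooses the entering variable either by equal weights or by maximizing the criteria in sequence. A selection rule of Philip [12] is noted there to leave a risk of cycling [8, footnote 5]. Each of the two strategies has a drawback: the first depends on the units of the criteria, and the second on their order. Since $G$ is available at every iteration, one would like to use it to choose better weights. We ask how far this is possible.

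**Definition 1.1.** A set $J\subseteq\{1,\dots,d\}$ is *improving* at $(z,G)$ if $\sum_{l\in J}\alpha_lg_l>0$ for some $\alpha\geqq0$. A *pricing scheme* $F$ assigns to every $(z,G)\in\mathbf R^k\times\mathbf R^{k\times d}$ a set $F(z,G)$ of *eligible* indices such that

(i) $F(z,G)=\emptyset$ if the state is efficient;

(ii) $F(z,G)$ meets every improving set.

Any eligible variable may enter the basis. The scheme is *translation invariant* if it does not depend on $z$.

No continuity or measurability is assumed. Both strategies of [8], with a fixed order of the criteria and stopped at the first efficient point, are pricing schemes. So are the following.

*Variable weights.* Take any function $\pi(z,G)\in\Delta$. At an inefficient state, let $j$ be eligible if $\pi(z,G)^{\mathrm T}g_j>0$.

*Selection from the ray.* Take any rule which, given $z$, $G$ and an extreme ray $\alpha$ along which (P) is unbounded, picks an index with $\alpha_j>0$. Let $j$ be eligible if it is picked for some such ray.

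**Definition 1.2.** A scheme *oscillates* if some bounded nondegenerate problem has two adjacent extreme points at each of which the pivot to the other is eligible. A state, or its matrix $G$, is *generic* if every square submatrix of $G$ is nonsingular.

For example, weight each criterion by the reciprocal of the largest absolute entry in its row of $G$. This removes both drawbacks mentioned above. But for the criteria $(x_1-x_2,\,-x_1+2x_2)$ and constraints $x_1-3x_2+x_3=1$, $x_2+x_4=1$, it alternates forever between the inefficient bases $\{x_3,x_4\}$ and $\{x_1,x_4\}$. Our main result shows that the fault does not lie in the particular formula.

**Theorem 1.3.** *Let $d\geqq k+2$, and let $F$ be a translation invariant pricing scheme which does not oscillate. Then there is exactly one $p\in\Delta$ such that $p^{\mathrm T}g_j\geqq0$ whenever $G$ is generic and $j\in F(G)$.*

The vector $p$ is the same for all problems with the given $k$ and $d$. At generic states, therefore, the reduced costs can serve only to choose among pivots which do not decrease one objective fixed in advance. If the scheme also sees the criterion values, the weights may vary with those values, but still not with $G$.

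**Theorem 1.4.** *Let $d\geqq k+2$, and let $F$ be a pricing scheme which does not oscillate. There is a set $\Omega\subset\mathbf R^k$ of measure zero such that for each $z\notin\Omega$ exactly one $p(z)\in\Delta$ satisfies*

$$p(z)^{\mathrm T}g_j\geqq0\quad\text{whenever $G$ is generic and } j\in F(z,G). \tag{1.1}$$

*Moreover, for $z,z'\notin\Omega$,*

$$p(z)^{\mathrm T}(z'-z)>0\ \Rightarrow\ p(z')^{\mathrm T}(z'-z)\geqq0. \tag{1.2}$$

Property (1.2) is quasimonotonicity in the sense of [10]. Non-constant $p(z)$ do occur. If the weights are proportional to the gradient of a convex function of $z$ with positive partial derivatives, then every eligible nondegenerate pivot increases that function.

Later methods for finding a first efficient point solve auxiliary linear programs, each with a fixed objective [3, 6, 7]; see also [14]. They do not address whether a fixed objective is necessary. General classes of pivot rules are studied by Black et al. [4] and Disser et al. [5], but there a single objective is given and monotonicity is part of the definition of a rule. The usual cycling examples, such as [9], depend on degeneracy.

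The closest results in spirit belong to social choice. There an ordering which is independent of irrelevant alternatives is shown, under invariance assumptions, to be a weighted sum or a dictatorship [1, 2, 13]. The passage from weights to symmetry and dictatorship in Corollary 5.1 is borrowed from that subject. Here, however, neither an ordering nor independence is assumed, and the eligibility of a column may depend on all the other columns. The main work is to remove this dependence. We know of no earlier result of this kind for the simplex method.

Section 2 describes pivots in terms of states. Section 3 constructs sequences of pivots which a non-oscillating scheme must allow. Section 4 proves the theorems. Section 5 applies them to Phase 2 and shows that they fail for $d=k\geqq3$.

## 2. Pivots between states

We let the leaving variable take the column position of the entering variable.

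**Definition 2.1.** The state $(z',G')$ is a *$j$-neighbor* of $(z,G)$ if, for some $\theta>0$, $s>0$ and real $t_l$,

$$z'=z+\theta g_j,\qquad g_j'=-sg_j,\qquad g_l'=g_l+t_lg_j\quad(l\ne j). \tag{2.1}$$

This relation is symmetric. A *walk* with pivots $j_0,\dots,j_{L-1}$ is a sequence $X_0,\dots,X_L$ in which $X_{r+1}$ is a $j_r$-neighbor of $X_r$. It is *forcing* if $\{j_{r-1},j_r\}$ is improving at $X_r$ for $0<r<L$.

A walk need not lie on one polytope. It will suffice that each single step does.

**Lemma 2.2.** *A scheme oscillates if and only if $j\in F(X)\cap F(X')$ for some $j$ and some $j$-neighbors $X,X'$. In that case it oscillates on a problem with $m=2$.*

**Proof.** Every nondegenerate pivot has the form (2.1). Conversely, given (2.1), take $\eta>0$ with $\eta|t_l|<\theta$ for all $l\neq j$. Impose on non-negative variables $x_1,\dots,x_d,y,y'$ the constraints

$$x_j+sy-\sum_{l\ne j}t_lx_l=\theta,\qquad y'+\eta^{-1}\sum_{l\ne j}x_l=1. \tag{2.2}$$

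Take the criteria $z+\sum_l g_lx_l$. The second constraint expresses the constant $z$ linearly in the variables.

The feasible set is bounded. At every feasible point, one of $x_j,y$ is positive and so is one of the remaining variables. Hence the problem is nondegenerate. The adjacent bases $\{y,y'\}$ and $\{x_j,y'\}$ have states $X$ and $X'$. ∎

**Lemma 2.3.** *Suppose $F$ does not oscillate.*

(i) *If $j\in F(X)$, $X'$ is a $j$-neighbor of $X$, and $J\cup\{j\}$ is improving at $X'$, then $F(X')$ meets $J$.*

(ii) *No forcing walk has both $j_0\in F(X_0)$ and $j_{L-1}\in F(X_L)$.*

**Proof.** In (i), $F(X')$ meets $J\cup\{j\}$ and does not contain $j$. In (ii), repeated use of (i) gives $j_{L-1}\in F(X_{L-1})$, contrary to Lemma 2.2. ∎

**Lemma 2.4.** (i) *At a generic inefficient state, $\{1,\dots,d\}$ is improving.*

(ii) *If a walk starts at a generic state, arbitrarily small changes of its parameters $t_l$ make all its states generic.*

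**Proof.** (i) Let $G\alpha\ge0$, $\alpha\geqq0$. If the assertion fails, a theorem of the alternative [11] gives $p\in\Delta$ with $p^{\mathrm T}G\leqq0$. Then $p^{\mathrm T}G\alpha=0$. The submatrix of $G$ on the supports of $p$ and $\alpha$ is therefore annihilated by $p$ on the left and by $\alpha$ on the right. It has neither full row rank nor full column rank, a contradiction.

(ii) In (2.1), a minor of $G'$ which uses column $j$ is $-s$ times the same minor of $G$. Any other minor is a polynomial in $t$ which is non-zero at $t=0$. The suitable $t$ are thus dense, and we choose them one step at a time. ∎

An improving set remains improving under small perturbations, and its coefficients $\alpha_l$ may all be taken positive. We use these facts without further mention.

## 3. Construction of forced pivots

Throughout this section $d\geqq k+2$.

**Definition 3.1.** Let $X$ be generic and inefficient. The *order* of $(X,j)$ is the least size of a set $J\not\ni j$ such that

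$$\sum_{l\in J}\alpha_lg_l+\tau g_j>0\quad\text{for some }\alpha\geqq0,\ \tau\in\mathbf R. \tag{3.1}$$

By Lemma 2.4(i) and Carathéodory's theorem for cones, applied modulo $g_j$, the order is at most $k-1$.

After a pivot of order $q$, Lemma 2.3(i) leaves the scheme a choice among $q$ columns. We first show that this choice can be eliminated with almost no change in the criterion values or in the direction of travel.

**Lemma 3.2.** *Suppose $F$ does not oscillate. Let $Z\subseteq\mathbf R^k$ be open and let $U\subseteq\mathbf R^k$ be an open cone. Call $(X,j)$ live if $X=(z,G)$ is generic, $j\in F(X)$, $z\in Z$ and $g_j\in U$. If there is a live pair, there is one of order at most $1$.*

**Proof.** Let $(X,j)$ be a live pair of least order $q$, and suppose $q\geqq2$. Take $J$ as in (3.1) with $|J|=q$. All pivots below have $s=1$, and their steps $\theta$ are so small that the criterion values stay in $Z$.

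*Step 1: a preliminary pivot.* Pivot on $j$ with $t_l=M$ for $l\in J$ and $t_l=-M'$ for the other $l\ne j$. For large $M$, the new columns indexed by $J$ lie in $U$. Also $J\cup\{j\}$ is improving, because the vector in (3.1) equals

$$\sum_{l\in J}\alpha_lg_l'+\Big(M\sum_{l\in J}\alpha_l-\tau\Big)g_j' .$$

For $l\notin J\cup\{j\}$ we have $g_l'/M'\to g_j'$ as $M'\to\infty$. Thus for large $M'$, the set $J\cup\{l\}$ is improving for every $l\notin J$. By Lemma 2.4(ii) we may take the new state $X_0$ generic.

Lemma 2.3(i) gives $i_0\in J\cap F(X_0)$. Put $I=J\setminus\{i_0\}$. There are $d-q\geqq3$ indices outside $J$. Name them $i_1,\dots,i_r$ and $h$, where $r=d-q-1\geqq2$.

*Step 2: a planned walk.* We construct a walk $X_0,\dots,X_r$ with pivots $i_0,\dots,i_{r-1}$. Column $h$ plays no part in this step, and its parameters $t_h$ are left open. Write $c_\nu$ for column $i_\nu$ of $X_\nu$. We maintain two properties:

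(a) the columns of $X_\nu$ indexed by $I\cup\{i_\nu\}$ lie in $U$;

(b) $I\cup\{i_\nu,i_\mu\}$ is improving at $X_\nu$ for every $\mu\in\{0,\dots,r\}\setminus\{\nu\}$.

Both hold for $\nu=0$. Given $X_\nu$ with $\nu<r$, choose $\mu\notin\{\nu,\nu+1\}$. By (b), the columns of $X_\nu$ satisfy

$$\sum_{l\in I}\beta_lg_l+g_{i_\mu}+\tau c_\nu>0 \tag{3.2}$$

for some $\beta\geqq0$ and some $\tau$. Pivot on $i_\nu$ with

$$t_l=M\quad(l\in I\cup\{i_{\nu+1}\}),\qquad t_{i_\mu}=\tau-M\sum_{l\in I}\beta_l,$$

and with $t_l=-M'$ for the remaining $l\ne h,i_\nu$. The vector in (3.2) then equals $\sum_{l\in I}\beta_lg_l'+g_{i_\mu}'$. Consequently

(c) $I\cup\{i_\mu\}$ is improving at $X_{\nu+1}$.

Apply the argument of Step 1 to $I\cup\{i_{\nu+1}\}$, which satisfies (3.1) for the pivot $i_\nu$ by (b). For $M$ large and then $M'$ large, it gives (a) at $X_{\nu+1}$, and it gives (b) except for the chosen $\mu$. That case follows from (c).

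*Step 3: the column $h$.* Let $Y$ be the span of $c_0,\dots,c_r$. Column $i_\nu$ of $X_0$ differs from $c_\nu$ by a combination of $c_0,\dots,c_{\nu-1}$. Hence $Y$ is also the span of the $d-q$ columns $i_0,\dots,i_r$ of the generic state $X_0$. It follows that

$$\dim(\mathbf R^k/Y)=\max\{0,\,k-d+q\}\leqq q-2 .$$

Columns $i_0,\dots,i_r$ of $X_r$ lie in $Y$. By (b) and Carathéodory's theorem modulo $Y$, there is $I'\subseteq I$ with $|I'|\leqq q-2$ such that the columns of $X_r$ satisfy

$$\psi=\sum_{l\in I'}\alpha_lg_l+\sum_{\nu=0}^r\gamma_\nu c_\nu>0$$

for some $\alpha\geqq0$ and real $\gamma_\nu$.

Now put $t_h=K\gamma_\nu$ in the pivot from $X_\nu$, for each $\nu<r$. If $g_h^0$ denotes column $h$ of $X_0$, then at $X_r$

$$\sum_{l\in I'}\alpha_lg_l+K^{-1}g_h+\gamma_rc_r=\psi+K^{-1}g_h^0 . \tag{3.3}$$

Take $K$ so large that this vector is positive. By Lemma 2.4(ii), perturb the walk so that all its states are generic, retaining (a), (b), (c) and the positivity of the left side of (3.3).

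*Step 4: the scheme follows the walk.* Suppose $i_\nu\in F(X_\nu)$ with $\nu<r$. By (b) and Lemma 2.3(i), $F(X_{\nu+1})$ meets $I\cup\{i_{\nu+1}\}$. If it contained some $l\in I$, the pair $(X_{\nu+1},l)$ would be live by (a) and of order at most $q-1$ by (c). Hence $i_{\nu+1}\in F(X_{\nu+1})$.

By induction, $(X_r,i_r)$ is live. By (3.3) its order is at most $|I'|+1\leqq q-1$, a contradiction. ∎

The next lemma joins two pivots of low order which point toward each other. It does not involve $F$.

**Lemma 3.3.** *Let $X=(z,G)$ and $X'=(z',G')$ be generic and inefficient, and let $(X,j)$ and $(X',j')$ have order at most $1$. Put $w=z'-z$. Suppose that positive multiples $u$ of $g_j$ and $v$ of $g'_{j'}$ satisfy $u<w$ and $v<-w$. Then there is a forcing walk from $X$ to $X'$ with first pivot $j$ and last pivot $j'$.*

**Proof.** We grow a walk from each end. The current end of a walk is described by

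- its criterion vector $y$;
- the index $i$ of the next pivot, called the *vacancy*;
- a *direction* $c$, of which column $i$ is a positive multiple;
- *entries* $b_l$ $(l\ne i)$, where column $l$ is congruent to $b_l$ modulo $\mathbf Rc$.

Suppose $b_l>0$. For any $\theta,\varepsilon>0$ and real $\tau_h$ $(h\ne i,l)$, there is an $i$-neighbor with criterion vector $y+\theta c$ and columns

$$-c/\varepsilon\ \text{ in place } i,\qquad b_l+c/\varepsilon\ \text{ in place } l,\qquad b_h-\tau_hc/\varepsilon\ \text{ in place } h .$$

Its columns $i$ and $l$ add up to $b_l$, so $\{i,l\}$ is improving. We take $l$ as the next pivot. Reducing the columns modulo $c+\varepsilon b_l$, we obtain the following *move on $b_l$*:

$$y\to y+\theta c,\qquad c\to c+\varepsilon b_l,\qquad b_h\to b_h+\tau_hb_l, \tag{3.4}$$

while the entry $b_l$ changes places with the vacancy. Observe that the new entries do not depend on $\theta$ or $\varepsilon$.

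*Step 1: positive entries.* At $X$, take direction $u$ and entries $b_l=g_l+\kappa_lu$. Since the order is at most $1$, we can choose $\kappa$ so that some entry is positive. The determinant of any $k$ entries is a polynomial in $\kappa$ which is non-zero at $\kappa=0$. We may therefore also assume that any $k$ entries are independent.

Move on the positive entry with every $\tau_h=M$. For large $M$ all entries become positive. Any $k$ of them remain independent, because their determinant is a polynomial in $M$ which is non-zero at $M=0$. Do the same at $X'$, with direction $v$.

*Step 2: equal entries.* Choose positive vectors $a_1,\dots,a_{d-1}$, with $a_1,\dots,a_k$ so close to the unit vectors that $w-u$ and $-w-v$ lie in the interior $Q$ of the cone generated by $a_1,\dots,a_k$. Choose them also so that, for each of the two walks, any $k$ vectors taken from its entries and the $a_i$ are independent.

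In each walk we replace the entries by $a_1,\dots,a_{d-1}$, one at a time. To replace $b_h$ by $a_i$, select $k$ of the other $d-2$ entries. They are positive and form a basis. Expand $a_i-b_h$ in this basis and move once on each basis vector, using its coefficient as the $\tau$ of the entry being replaced and zero for all other $\tau$.

Moves with all $\tau_h=0$ exchange an arbitrary entry with the vacancy, and these exchanges generate all arrangements. We may thus finish with $a_l$ in place $l$ and the vacancy in place $d$, in both walks. Take the $\varepsilon$ of all moves so far small enough that the resulting directions $\bar u,\bar v$ satisfy $w-\bar u\in Q$ and $-w-\bar v\in Q$.

*Step 3: opposite directions.* From now on all $\tau_h=0$, and the two walks move on the same entries in the same order. Put $\sigma_i=a_i+\dots+a_k$ for $1\leqq i\leqq k$. Fix $\delta>0$ such that $w-\bar u-\delta\sigma_1$ and $-w-\bar v-\delta\sigma_1$ lie in $Q$. Moves on $a_1,\dots,a_k$ with suitable $\varepsilon$ then bring the two directions to $w-\delta\sigma_1$ and $-w-\delta\sigma_1$.

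The criterion vectors now satisfy $y'-y=w+\rho$. We can make $\rho$ arbitrarily small by shortening the steps $\theta$ taken so far, and this affects nothing else.

Move once more on $a_1,\dots,a_k$, with $\varepsilon=\delta$, using steps $\theta_i$ in the first walk and $\theta_i'$ in the second. The directions become $w$ and $-w$. The difference of the criterion vectors becomes

$$\Big(1-\sum_{i=1}^k(\theta_i+\theta_i')\Big)w+\rho+\delta\sum_{i=1}^k(\theta_i-\theta_i')\sigma_i .$$

The $\sigma_i$ form a basis. For small $\rho$ we can therefore choose small positive $\theta_i,\theta_i'$ so that the last two terms cancel and the coefficient of $w$ is positive.

The two end states now have the same vacancy, the same entries and opposite directions, and their criterion vectors differ by a positive multiple of $w$. They are neighbors through the vacancy. The first walk followed by the reverse of the second is the required forcing walk. ∎

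## 4. Existence of the weights

Let $d\geqq k+2$ and suppose that $F$ does not oscillate. Define

$$V(z)=\{\lambda g_j:\ \lambda>0,\ G\text{ generic},\ j\in F(z,G)\}.$$

**Lemma 4.1.** *There are no $u\in V(z)$, $v\in V(z')$ with $u<z'-z$ and $v<z-z'$.*

**Proof.** Otherwise the inequalities hold throughout small open balls about $z,z',u,v$. Apply Lemma 3.2 with $Z$ the ball about $z$ and $U$ the set of positive multiples of the ball about $u$. Do likewise for $z'$ and $v$. The two resulting pairs satisfy the hypotheses of Lemma 3.3, and the forcing walk between them contradicts Lemma 2.3(ii). ∎

**Proof of Theorem 1.4.** Let $\Omega$ be the set of $z$ for which $u+v<0$ for some $u,v\in V(z)$.

We first show that $\Omega$ has measure zero. For an open ball $O$ with rational center and radius, let $\Omega_O$ consist of those $z$ having $u,v\in V(z)$ with $u<w<-v$ for all $w\in O$. These countably many sets cover $\Omega$. By Lemma 4.1, no two points of $\Omega_O$ differ by a positive multiple of a point of $O$. As these multiples form an open set, the same holds for the closure of $\Omega_O$. This closure meets each line parallel to a fixed non-zero vector of $O$ at most once, so it has measure zero by Fubini's theorem.

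Now let $z\notin\Omega$. Suppose some non-negative combination of $u_1,\dots,u_q\in V(z)$ is $<0$. By Carathéodory's theorem we may assume $q\leqq k$. Choose a generic $G$ whose first $q$ columns satisfy $g_i<-u_i$ and are so close to $-u_i$ that $\{1,\dots,q\}$ is improving. One of these columns $g_i$ is eligible at $(z,G)$. But $g_i+u_i<0$, which contradicts $z\notin\Omega$.

The convex cone generated by $V(z)$ therefore misses the open negative orthant. A separating hyperplane gives $p(z)\in\Delta$ satisfying (1.1).

We next claim that

$$p(z)^{\mathrm T}w>0\ \Rightarrow\ u<w\ \text{ for some }u\in V(z). \tag{4.1}$$

Take $0<2\varepsilon<p(z)^{\mathrm T}w$, and a generic $G$ with $g_1$ close to $w-\varepsilon e$ and $g_2$ close to $-w+2\varepsilon e$. Then $\{1,2\}$ is improving and $p(z)^{\mathrm T}g_2<0$. Hence $1\in F(z,G)$, and $u=g_1$ proves (4.1).

If $p'\in\Delta$ also satisfies (1.1), then (4.1) shows that $p(z)^{\mathrm T}w>0$ implies $p'^{\mathrm T}w>0$. Thus $p'=p(z)$. Finally, if (1.2) failed, then (4.1) applied at $z$ to $z'-z$ and at $z'$ to $z-z'$ would contradict Lemma 4.1. ∎

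**Proof of Theorem 1.3.** Take $p=p(z)$ for any $z\notin\Omega$. ∎

For ordinary formulas, the oscillation is not confined to exceptional data. The hypothesis of the next result holds, for instance, when eligibility is defined by finitely many polynomial inequalities in $G$.

**Corollary 4.2.** *Let $d\geqq k+2$. Let $F$ be any translation invariant scheme which is locally constant on a dense open set $\mathcal O$ of generic matrices. Then at least one of the following holds:*

(i) *some $p\in\Delta$ satisfies $p^{\mathrm T}g_j\geqq0$ for all $G\in\mathcal O$ and $j\in F(G)$;*

(ii) *$F$ oscillates on a problem of the form* (2.2), *and the same two pivots remain eligible after every sufficiently small perturbation of $A$, $b$ and $C$.*

**Proof.** If $j$ is eligible at two $j$-neighbors whose matrices lie in $\mathcal O$, then (ii) follows from Lemma 2.2 and continuity. Otherwise Lemma 2.3 holds for states with matrices in $\mathcal O$.

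There is also a substitute for Lemma 2.4(ii). With the pivot parameters fixed, every matrix of a walk is an invertible linear image of the first. A walk starting in $\mathcal O$ can therefore be moved entirely into $\mathcal O$ by an arbitrarily small change of its first matrix. This preserves strict inequalities and the value of $F$ at the first state. It preserves the value of $F$ at the last state too, if that was already in $\mathcal O$.

Now read "in $\mathcal O$" for "generic" in Lemma 3.2 and in the definition of $V$. In Lemma 4.1, apply the same perturbation to the walk supplied by Lemma 3.3. The construction of $p$ then applies unchanged and gives (i). ∎

## 5. Consequences for Phase 2

We first identify the two strategies of [8] by their invariance properties.

**Corollary 5.1.** *Let $F$ and $p$ be as in Theorem* 1.3.

(i) *If $F$ is unchanged by permutations of the criteria, then $p=e/k$.*

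(ii) *If $F$ is unchanged by positive rescaling of the individual criteria, then $p$ is a unit vector. Thus one fixed criterion is never decreased by an eligible pivot at a generic state.*

*Consequently, for $d\geqq k+2$, every translation invariant scheme with both properties oscillates.*

**Proof.** Let $D$ be a permutation matrix in case (i) and a positive diagonal matrix in case (ii). The map $G\mapsto DG$ preserves genericity and $F$. By uniqueness, $D^{\mathrm T}p$ is proportional to $p$ for every such $D$. ∎

Definition 1.2 allows any eligible variable to enter. For variable weights, standard rules actually make the oscillating choice.

**Corollary 5.2.** *Let $d\geqq k+2$, and let $F$ be given by weights $\pi(z,G)$. Suppose the conclusion of Theorem* 1.4 *fails, or that $\pi$ is independent of $z$ and the conclusion of Theorem* 1.3 *fails. Then each of the following rules, applied to the current weighted objective, cycles on a bounded nondegenerate problem with two constraints:*

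(i) *greatest improvement;*

(ii) *steepest edge, with the Euclidean norm in all $n$ variables;*

(iii) *largest coefficient, provided $\pi$ is unchanged by positive scaling of the individual columns of $G$;*

(iv) *least index, provided $\pi$ is unchanged by permutations of the columns of $G$.*

**Proof.** The scheme oscillates, so we may use (2.2) and let $\eta\to0$. The two states and the edge between them do not depend on $\eta$. At either end, any other entering variable can increase by at most $\eta$, and its edge vector has norm at least $1/\eta$. This proves (i) and (ii).

For (iii), substitute $x_l=\eta\tilde x_l$ for $l\ne j$. This multiplies the competing columns by $\eta$ at both ends. For (iv), number $x_j$ and $y$ first. ∎

Evans and Steuer ask that Phase 2 be *fail-safe*, that is, reach an efficient point whenever one exists, even if $S$ is unbounded. They show that equal weights are not fail-safe. Their observation extends to every translation invariant scheme with $d\geqq k+2$, even if the scheme is overridden wherever an unbounded edge is present.

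**Corollary 5.3.** *Let $d\geqq k+2$. Suppose a pivoting method follows a translation invariant scheme $F$ at each extreme point with no unbounded edge, and pivots arbitrarily elsewhere. Then either $F$ oscillates, or there is a nondegenerate problem on which the method, started adjacent to an efficient extreme point, never reaches an efficient extreme point.*

**Proof.** Suppose $F$ does not oscillate, and take $p$ from Theorem 1.3. Choose a positive $\bar p\in\Delta$ different from $p$, and $f\in\mathbf R^k$ with $p^{\mathrm T}f<-2$ and $\bar p^{\mathrm T}f>1$.

In the $(\xi,\zeta)$-plane, let $T$ be the polyhedron with vertices $v_1=(0,0)$, $v_2=(1,1)$, $v_3=(2,3)$ and extreme directions $(-1,0)$, $(-1,1)$. On the simple polyhedron $T\times[0,1]^{d-2}$, put in standard form, take the criteria $\xi f+\zeta e+Hx$, where $H$ has negative entries. Up to positive factors, the two columns belonging to $T$ are

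$$-f,\ f+e\ \text{ at }v_1;\qquad -f-e,\ f+2e\ \text{ at }v_2;\qquad -f-2e,\ -f+e\ \text{ at }v_3 .$$

The first two pairs each add up to $e$, so all extreme points over $v_1$ and $v_2$ are inefficient. The point $(v_3,0)$ maximizes the sum weighted by $\bar p$ and is efficient.

We may take the components of $f$ distinct and different from $-1,-2$, and then choose $H$ so that all states over $v_2$ are generic. The extreme points over $v_2$ have no unbounded edges, and $p^{\mathrm T}(f+2e)<0$. Hence the method never pivots from a point over $v_2$ to a point over $v_3$. Start it at $(v_2,0)$. ∎

The procedure of [8] is outside the scope of this corollary. It remembers which criteria have been treated, and its last sub-problem uses $B^{-1}N$.

We close with two examples concerning the hypotheses.

**Example 5.4.** *Theorems* 1.3 *and* 1.4 *fail for $d=k\geqq3$, even for schemes which never cycle on nondegenerate problems.*

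Fix distinct positive $p,\bar p\in\Delta$. For invertible inefficient $G$, let $y_1^{\mathrm T},\dots,y_k^{\mathrm T}$ be the rows of $G^{-1}$, and let $\nu$ be the number of rows which are not $>0$. Use weights proportional to

- $\bar p$, if $\nu=0$;
- $y_l$, if $\nu=1$, where $h$ is the exceptional row and $l$ is the first index other than $h$ with $p^{\mathrm T}g_l>0$;
- $p$, if $\nu\geqq2$, and also if $G$ is singular.

The index $l$ exists. Otherwise $p=\sum_l(p^{\mathrm T}g_l)y_l$ gives $(p^{\mathrm T}g_h)y_h>0$. Then $y_h<0$, and the positive weights $-y_h$ show that the state is efficient.

With weights $y_l$, only $l$ is eligible. A pivot preserves the rank of $G$ and changes only its own row of $G^{-1}$. Hence, once $\nu\geqq1$, it never returns to $0$. Every run thus increases the sum weighted by $\bar p$ for a time, and the sum weighted by $p$ thereafter. It cannot cycle.

If $g_2<0<g_3$, then $\nu=k$, and $g_1$ is eligible whenever $p^{\mathrm T}g_1>0$. The only candidate for the vector in Theorem 1.3 is therefore $p$. Now take $u$ with $p^{\mathrm T}u<0<\bar p^{\mathrm T}u$. Put $y_1=\bar p/\bar p^{\mathrm T}u$, and let $y_2,\dots,y_k$ be positive vectors forming a basis of $u^\perp$. The corresponding $G$ has $\nu=0$ and $g_1=u$, and it is inefficient because $G^{-1}e>0$. At all nearby generic matrices, column $1$ is eligible and decreases the sum weighted by $p$.

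**Example 5.5.** *Condition* (ii) *of Definition* 1.1 *is a real restriction.*

Project $S$ to the plane by two distinct positive weighted sums of the criteria. Consider bounded nondegenerate problems on which the projected columns at each extreme point are pairwise independent. If these columns lie in an open half-plane, take the edge running counterclockwise along the boundary of the projection. Otherwise increase the first weighted sum.

This rule uses only $G$. It reaches the boundary and then an efficient point. Yet at suitable inefficient boundary points it enters a column close to $-e$, which decreases every criterion.

## 6. Conclusion

With at least $k+2$ non-basic variables, a pricing scheme based on the reduced costs alone can avoid cycles of length two only by respecting one fixed weighted sum at all generic states. Within this class, equal weights and priority for one criterion are forced by their respective invariances, and no scheme is fail-safe. A different Phase 2 must use further information, such as the criterion values, earlier iterations or the body of the tableau, or must give up condition (ii) of Definition 1.1.

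We have not settled the case $d=k+1$. Nor have we shown that the largest coefficient rule must cycle in Corollary 5.2 when the weights depend on the scaling of the variables.

## References

[1] K.J. Arrow, *Social choice and individual values* (Wiley, New York, 1951).

[2] C. d'Aspremont and L. Gevers, "Equity and the informational basis of collective choice", *Review of Economic Studies* 44 (1977) 199–209.

[3] H.P. Benson, "Finding an initial efficient extreme point for a linear multiple objective program", *Journal of the Operational Research Society* 32 (1981) 495–498.

[4] A.E. Black, J.A. De Loera, N. Lütjeharms and R. Sanyal, "The polyhedral geometry of pivot rules and monotone paths", arXiv:2201.05134 (2022).

[5] Y. Disser, G. Loho, M. Maat and N. Mosis, "Lower bounds for ranking-based pivot rules", arXiv:2512.16684 (2025).

[6] J.G. Ecker and N.S. Hegner, "On computing an initial efficient extreme point", *Journal of the Operational Research Society* 29 (1978) 1005–1007.

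[7] J.G. Ecker and I.A. Kouada, "Finding efficient points for linear multiple objective programs", *Mathematical Programming* 8 (1975) 375–377.

[8] J.P. Evans and R.E. Steuer, "A revised simplex method for linear multiple objective programs", *Mathematical Programming* 5 (1973) 54–72.

[9] J.A.J. Hall and K.I.M. McKinnon, "The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling", *Mathematical Programming* 100 (2004) 133–150.

[10] S. Karamardian and S. Schaible, "Seven kinds of monotone maps", *Journal of Optimization Theory and Applications* 66 (1990) 37–46.

[11] O.L. Mangasarian, *Nonlinear programming* (McGraw-Hill, New York, 1969) Ch. 2.

[12] J. Philip, "Algorithms for the vector maximization problem", *Mathematical Programming* 2 (1972) 207–229.

[13] K.W.S. Roberts, "Interpersonal comparability and social choice theory", *Review of Economic Studies* 47 (1980) 421–439.

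[14] B. Rudloff, F. Ulus and R. Vanderbei, "A parametric simplex algorithm for linear vector optimization problems", arXiv:1507.01895 (2015).
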